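# EXPLORATION AND HINDSIGHT IMITATION ARE NEARLY MINIMAX FOR AGNOSTIC GOAL REACHING WITH FINITE POLICY CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goal-conditioned supervised learning (GCSL) trains an agent to imitate its own rollouts, each labeled with the state where it ended. In stochastic environments it also imitates luck, and can converge to a policy that almost never succeeds. We ask whether imitation must therefore give way to reinforcement learning. We study the agnostic problem of competing with a finite policy class $\Pi$, for a known goal distribution, in an arbitrary and possibly partially observed environment of horizon $T$. We prove that if *any* algorithm achieves expected suboptimality $\varepsilon$ in all such environments with $n$ episodes, then one explicit procedure achieves $7\varepsilon$ with $O((n+1)T\log|\Pi|/\varepsilon^3)$ episodes. The procedure first explores without looking at outcomes. It then runs a form of GCSL that discards most rollouts that miss their command. It estimates no value function or model. We also bound the bias of relabeling: with exact fits over a class closed under mixing, keeping a fraction $\lambda<1$ of the failures multiplies the long-run failure probability by at most $1/(1-\lambda)$, and this factor is tight. Our results concern sample complexity, not running time.

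## 1 INTRODUCTION

Reinforcement learning (RL) usually improves a policy by estimating how good its decisions are. Ghosh et al. (2019) proposed to skip this estimate when the task is to reach goals. Their algorithm, GCSL, treats each rollout as a demonstration of how to reach the state where it ended, and fits the policy by maximum likelihood. It requires no expert, and it learns even from episodes that fail.

Later work showed that the method is inconsistent in stochastic environments. An action that reaches a goal by chance becomes a demonstration for that goal, and such demonstrations can crowd out reliable ones. Known repairs assume finite problems and exact fits. Yet relabeling matters most when there are too many goals to practice one at a time, so that the policy must come from a restricted class. This leaves the original question open: is there a policy class that RL can learn to reach goals with, but hindsight imitation cannot?

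Our starting observation is that the probability of succeeding along a trajectory is proportional to the trajectory's hindsight likelihood. If a fitted policy cannot gain likelihood by mixing in a competitor, this proportionality bounds the competitor's success probability by the *total weight* of the training data, up to a term that telescopes across iterations. The contents of the failed rollouts do not matter. For GCSL the total weight is one, and the bound is empty. Once some failures are discarded, the total weight tracks the agent's own success, and the bound becomes a guarantee of global performance.

Our main contribution, Theorem 4.3, answers the question for finite classes and known goal distributions, among algorithms that must work in every environment. Up to a factor of order $T\log|\Pi|/\varepsilon^3$ in episodes and a constant factor in accuracy, none of them beats outcome-blind exploration followed by hindsight imitation. Two results about the imitation step lead up to it. Theorem 4.1 reduces goal reaching to log-loss minimization over a class closed under mixing. Theorem 4.2 shows that $O(C\log|\Pi|/\varepsilon^2)$ trajectories suffice when some data source covers the successes of a good policy with density ratio $C$. Neither theorem assumes that the class contains an optimal policy, and neither depends explicitly on the number of states or goals.

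## 2 RELATED WORK

Goal relabeling goes back to Kaelbling (1993) and Andrychowicz et al. (2017). Ghosh et al. (2019) combine it with iterated imitation, and guarantee success under deterministic dynamics and uniformly accurate fits. Failures under stochastic dynamics were exhibited by Paster et al. (2022), Štrupl et al. (2022a) and Eysenbach et al. (2022). Positive results for nearly deterministic dynamics are due to Brandfonbrener et al. (2022) and Štrupl et al. (2025). The latter also remark that partial relabeling lies between hindsight imitation and reward-weighted regression. The closest repair is the normalized method of Eysenbach et al. (2022), which is asymptotically near-optimal in finite problems with Bayes-optimal fits.

Imitating only successes is reward-weighted regression (Peters & Schaal, 2007). Its exact tabular form is analyzed by Štrupl et al. (2022b), Russo (2026) and Brun & Sun (2026). These analyses rely on monotone improvement, which relabeled failures destroy. Tang & Kucukelbir (2021) interpret hindsight imitation as expectation maximization (EM). When the behavior policy and goal probabilities are known, importance sampling is an alternative to imitation (Kearns et al., 1999; Rauber et al., 2019). Theorems 4.1 and 4.2 need only samples of each.

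In agnostic RL, Jia et al. (2023) characterize sample complexity with a generative model by the spanning capacity, and show that this quantity does not suffice online in Markov environments. We treat online goal reaching without the Markov assumption. Our covering number is related to spanning capacity and to coverability (Xie et al., 2023). Our lower bound extracts a cover by running an algorithm in an uninformative environment, an idea used for bandit learnability by Chen et al. (2024).

Several tools are borrowed. Lemma B.1 is an approximate version of the optimality condition for log-optimal portfolios (Bell & Cover, 1980). The telescoping argument follows the analysis of Cover's (1984) algorithm by Csiszár & Tusnády (1984). Our online update is Soft-Bayes (Orseau et al., 2017). Our explorer uses exponential weights (Freund & Schapire, 1997) to find a mixture that covers a policy class, in the spirit of Dudík et al. (2011).

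## 3 PRELIMINARIES

**Goal Reaching** Let $\mathcal S$ and $\mathcal A$ be finite sets of observed states and actions. Goals are drawn from a distribution $p$ on $\mathcal S$, and some state $\bot$ has $p(\bot)=0$. A *history* is a sequence $y_t=(s_0,a_0,\dots,s_{t-1},a_{t-1})$ with $0\le t\le T$. A trajectory is $\tau=(y_T,s_T)$. An *environment* is any family of conditional laws $P(s_t\mid y_t)$, so it may be stochastic and partially observed.

A policy chooses $a_t$ given $(y_t,s_t,g)$. We write $P(y)$ and $P(\tau)$ for the products of the state probabilities along $y$ and $\tau$, and $\pi(y\mid g)$ for the product of the action probabilities. The objective $J(\pi)$ is the probability that $s_T=g$ when $\pi$ is commanded a goal $g\sim p$.

Fix $p$ and a finite class $\Pi$ with $|\Pi|\ge2$. The *minimax sample complexity* $n^*(\varepsilon)$ is the least $n$ for which some algorithm, using $n$ episodes, returns a policy $\hat\pi$ with
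$$\mathbb E\,J(\hat\pi)\ \ge\ \max_{\pi\in\Pi}J(\pi)-\varepsilon$$
in every environment. The algorithm knows $\Pi$ and $p$. It may explore in any way and return any policy.

**Imitation Learning** The *hindsight likelihood* of a trajectory is $\ell_\pi(\tau)=\pi(y_T\mid s_T)$. Thus $-\log\ell_\pi(\tau)$ is the behavior cloning loss, summed over time steps, with the final state as the goal. The probability that $\pi$ produces $\tau$ and succeeds is
$$\sigma_\pi(\tau)=p(s_T)\,P(\tau)\,\ell_\pi(\tau),\qquad\text{so that}\qquad J(\pi)=\sum_\tau\sigma_\pi(\tau).\tag{1}$$
Let $\varphi_\pi(\tau)$ be the probability that $\pi$ produces $\tau$ and fails.

A *mixture* of policies draws one component at the start of each episode. It is again a policy, and both $\ell_\pi$ and $J(\pi)$ are linear in the mixture weights. The class of all policies is closed under mixing, and so is the class of mixtures of any given class. Markov policies alone generally are not.

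**Coverage** For a distribution $B$ on trajectories and a number $C\ge1$, the *covered success probability* is
$$J_C(\pi)=\sum_\tau\min\{\sigma_\pi(\tau),\,C\,B(\tau)\}.$$
It equals $J(\pi)$ when $\sigma_\pi\le CB$. Because (1) contains the factor $p(s_T)$, this can hold with a small $C$ even when each individual goal is exponentially rare under $B$.

## 4 LEARNING TO REACH GOALS WITH THINNED SELF-IMITATION

### 4.1 DISCARDING A FRACTION OF THE FAILURES

Fix $\lambda\in[0,1]$, $\beta\in[0,1)$ and a source of trajectories $B$. We keep every rollout that reaches its command, keep each other rollout with probability $\lambda$, and add data from $B$ with weight $\beta$. Every kept trajectory is labeled with its final state. The resulting training measure and its total weight are
$$D_\pi=\sigma_\pi+\lambda\varphi_\pi+\beta B,\qquad Z(\pi)=1-(1-\lambda)(1-J(\pi))+\beta.\tag{2}$$
On-policy GCSL with final-state relabeling is the case $\lambda=1$, $\beta=0$. The only additional feedback we use is the test $s_T=g$.

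In the *batch* form of the algorithm, $\pi_{k+1}$ is fitted to $D_{\pi_k}$ within a class $\mathcal C$ that is closed under mixing. Trajectories with zero likelihood under every member of $\mathcal C$ are dropped. We call a fit $\hat\pi\in\mathcal C$ to a measure $D$ *$\delta$-accurate* if
$$\sum_\tau D(\tau)\log\ell_{\hat\pi}(\tau)\ \ge\ \sup_{\pi\in\mathcal C}\sum_\tau D(\tau)\log\ell_\pi(\tau)-\delta .$$
This is an ordinary excess-risk condition on the training distribution.

The *online* form maintains a mixture over $\Pi$ and takes one EM step on the log-likelihood of each kept trajectory.

---
**Algorithm 1** Thinned GCSL, with inputs $\Pi,B,\lambda,\beta,C,n$

1. Let $w_1$ be uniform on $\Pi$, and set $\eta=\beta/C$.
2. For $i=1,\dots,n$, let $\pi_i$ be the mixture with weights $w_i$.
   - With probability $\beta/(1+\beta)$, draw $\tau\sim B$.
   - Otherwise, roll out $\pi_i$ on a goal $g\sim p$. If $s_T\ne g$, discard the rollout $\tau$ with probability $1-\lambda$.
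   - If $\tau$ was discarded or $\ell_{\pi_i}(\tau)=0$, keep the weights. Otherwise set
   $$w_{i+1}(\pi)=w_i(\pi)\,\frac{1+\eta\,\ell_\pi(\tau)/\ell_{\pi_i}(\tau)}{1+\eta}.$$
3. Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_n$.
---

### 4.2 THEORETICAL GUARANTEES

Our first result converts supervised accuracy into goal-reaching performance (proof in Appendix B).

**Theorem 4.1.** *Consider any environment, any class $\mathcal C$ closed under mixing, and any $\pi^*\in\mathcal C$. Let $\bar\pi$ be the uniform mixture of the batch iterates $\pi_1,\dots,\pi_K$.*

*(a) If the fits are exact, $\beta=0$, and $\pi_1$ chooses actions uniformly, then*
$$(1-\lambda)\,(1-J(\bar\pi))\ \le\ 1-J(\pi^*)+\frac{T\log|\mathcal A|}{K}.$$

*(b) If the fits are $\delta$-accurate and $\beta>0$, then for every $\pi_1$ and every $C\ge1$,*
$$(1-\lambda)\,(1-J(\bar\pi))\ \le\ 1-J_C(\pi^*)+\beta+\frac{C\delta}{\beta}+\frac{\log(1+C/\beta)}{K}.$$

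By part (a), discarding half of the failures gives a long-run failure rate at most twice the best in the class, however noisy the environment is. If some member of $\mathcal C$ always succeeds, then for any $\lambda<1$ the failure probabilities of the iterates are summable, so $J(\pi_k)\to1$.

The online form needs no assumption on the accuracy of a learner (proof in Appendix B.1).

**Theorem 4.2.** *Consider any environment, any finite $\Pi$, any $\pi^*\in\Pi$, and any $\beta\in(0,1)$ and $C\ge1$. With probability at least $1-\rho$, Algorithm 1 satisfies*
$$(1-\lambda)\,(1-J(\bar\pi))\ \le\ 1-J_C(\pi^*)+\beta+\frac{2C\log(|\Pi|/\rho)}{\beta n}.$$
*The same bound with $\rho$ replaced by $1$ holds in expectation.*

Taking $\lambda\le\beta=\varepsilon$ and $n=\lceil2C\log|\Pi|/\varepsilon^2\rceil$ gives $\mathbb E\,J(\bar\pi)\ge J_C(\pi^*)-3\varepsilon$. Only $O(C\log|\Pi|/\varepsilon)$ trajectories are drawn from $B$ in expectation, and the algorithm need not know how they were produced. For instance, $B$ may be a source of demonstrations in which a fraction $1/C$ are rollouts of $\pi^*$ and the rest are arbitrary.

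### 4.3 LEARNING FROM SCRATCH

It remains to construct $B$ without an expert. We associate with each policy $\pi$ a goal-free *probe*, which follows $\pi$ only to the extent that $\pi$ could still succeed. Define
$$F_\pi(y_T)=\max_g\,p(g)\,\pi(y_T\mid g),\qquad F_\pi(y_t)=\max_s\sum_aF_\pi(y_t,s,a)\quad(0<t<T),\tag{3}$$
and set $F_\pi(y_0)=1$. These numbers depend only on $\pi$ and $p$.

Backward induction gives $F_\pi(y)\le\sum_gp(g)\pi(y\mid g)$. Together with (3), this shows that $\sum_aF_\pi(y,s,a)\le F_\pi(y)$ for all $y$ and $s$, including the empty history. After seeing $(y,s)$, the probe plays $a$ with probability $F_\pi(y,s,a)/F_\pi(y)$ and halts with the remaining probability.

The probe reaches $y$ with probability $P(y)F_\pi(y)$. Its *record* $o$ is $(y_t,s_t)$ if it halts at time $t<T$, and $y_T$ otherwise. A record never contains the final state. Let $Q_\pi$ be the law of the record, and write $Q_v=\sum_\pi v(\pi)Q_\pi$. The ratio $Q_\pi(o)/Q_v(o)$ can be computed without knowing $P$, because the state probabilities cancel.

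The *hindsight covering number* $N_\varepsilon(P)$ is the least $N\ge1$ for which some distribution $Q$ on records satisfies
$$Q_\pi\{o:\ Q_\pi(o)>N\,Q(o)\}\ \le\ \varepsilon\qquad\text{for all }\pi\in\Pi.\tag{4}$$

To explore, we take weight away from the policies whose probes were likely to produce the record just seen.

---
**Algorithm 2** Explore, then imitate, with inputs $\Pi,p,\varepsilon,N,\lambda$

1. Set $M=N/\varepsilon$ and $m=\lceil2M\log|\Pi|/\varepsilon^2\rceil$. Let $v_1$ be uniform on $\Pi$.
2. For $i=1,\dots,m$, run the probe of a policy drawn from $v_i$, observe its record $o_i$, and set
$$c_i(\pi)=\min\{Q_\pi(o_i)/Q_{v_i}(o_i),\,M\},\qquad v_{i+1}(\pi)\propto v_i(\pi)\,e^{-\varepsilon c_i(\pi)/M}.$$
3. Let $B$ be the law of an episode that runs the probe of a policy drawn from $\bar v=\frac1m\sum_iv_i$, and repeats a fixed action after any halt.
4. Run Algorithm 1 with $\beta=\varepsilon$, $C=M$ and $n=m$, and return its output $\bar\pi$.
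---

Our main result says that every successful algorithm certifies a small cover, and that Algorithm 2 succeeds whenever a small cover exists (proof in Appendix C).

**Theorem 4.3.** *Fix a finite class $\Pi$, a goal distribution $p$ and $\varepsilon\in(0,1)$. The following hold in every environment $P$.*

*(a) $N_{2\varepsilon}(P)\le2(T+1)(n^*(\varepsilon)+1)$.*

*(b) If $N\ge N_{2\varepsilon}(P)$, then Algorithm 2 uses $2\lceil2N\log|\Pi|/\varepsilon^3\rceil$ episodes and satisfies*
$$(1-\lambda)\,(1-\mathbb E\,J(\bar\pi))\ \le\ 1-\max_{\pi\in\Pi}J(\pi)+6\varepsilon.$$

*In particular, with $\lambda\le\varepsilon$ and $N$ equal to the bound in (a), Algorithm 2 has expected suboptimality at most $7\varepsilon$ in every environment, using*
$$O\!\left((n^*(\varepsilon)+1)\,T\log|\Pi|\,/\,\varepsilon^3\right)\ \text{episodes}.$$

This choice of $N$ requires no knowledge of the environment. The theorem also characterizes the minimax sample complexity. Writing $N_\varepsilon=\sup_PN_\varepsilon(P)$ and taking $\lambda=0$, we obtain
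$$n^*(\varepsilon)\ \ge\ \frac{N_{2\varepsilon}}{2(T+1)}-1,\qquad n^*(6\varepsilon)\ \le\ 2\left\lceil\frac{2N_{2\varepsilon}\log|\Pi|}{\varepsilon^3}\right\rceil.$$

## 5 EXAMPLES AND LOWER BOUNDS

We use explicit environments to address three questions:

1. Is it necessary to discard failures, and is the factor $1/(1-\lambda)$ tight?
2. Can another method improve on the rate of Theorem 4.2?
3. How much does relabeling contribute?

The constructions for the first two are in Appendix A.

### 5.1 THE COST OF KEEPING FAILURES

**Proposition 5.1.** *Consider the setting of Theorem 4.1(a), with $T=1$ and $\mathcal C$ the class of all policies. For $\lambda\in(0,1)$, the ratio of the limiting failure probability to the optimal one can be arbitrarily close to $1/(1-\lambda)$. For $\lambda=1$, the limiting success probability can be arbitrarily close to $0$ while the optimal one is arbitrarily close to $1$.*

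The original algorithm thus uses the only value of $\lambda\in[0,1]$ for which the ratio is unbounded.

### 5.2 OPTIMALITY OF THE RATE

**Proposition 5.2.** *For integers $C\ge2$ and $d\ge1$, and any $\varepsilon\le1/32$, there is a family of problems with $|\Pi|=C^d$ and $\sigma_\pi\le CB$ for all $\pi$, on which expected suboptimality $\varepsilon$ requires more than $Cd/(2048\varepsilon^2)$ trajectories.*

The rate of Theorem 4.2 is therefore optimal up to a factor $O(\log C)$, among all algorithms.

### 5.3 THE BENEFIT OF RELABELING

Suppose $p$ is uniform on $G$ goals, and let $B$ come from uniformly random actions. By (1), every policy in every environment is fully covered with $C=\max\{1,|\mathcal A|^T/G\}$. Having more goals improves the bound. With binary actions and goals in $\{0,1\}^T$, Algorithm 1 needs $O(\log|\Pi|/\varepsilon^2)$ episodes, whatever the horizon and the noise.

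Relabeling is essential to this. Suppose the final state is the action sequence XORed with a uniformly random hidden string $\theta$, and earlier states are uninformative. Let $\Pi$ contain the correct policy for each $\theta$. A learner that sees only whether its command was met tests one candidate for $\theta$ per episode. After $n$ episodes it succeeds with probability at most $(n+1)2^{-T}$. Algorithm 1 needs $O(T/\varepsilon^2)$ episodes.

## 6 DISCUSSION AND FUTURE WORK

For finite policy classes, and without structural assumptions on the environment, estimating values or models can save only a polynomial factor in episodes over exploration followed by hindsight imitation. The bias that relabeling introduces in stochastic environments is controlled by one number, the fraction of failures kept.

These results have limitations. The benchmark $n^*$ ranges over all environments. An algorithm that is promised a small Markov state space can be exponentially more efficient than this benchmark, and we do not compete with such algorithms. The policy must be a mixture or come from a class closed under mixing, and we use fresh rollouts in place of a cumulative replay buffer. Algorithm 1 stores a weight for every policy, and computing (3) can take time exponential in $T$. Finding efficient explorers for natural classes, and deciding whether the factor $T/\varepsilon^3$ in Theorem 4.3 can be reduced, are open problems.

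## REFERENCES

- M. Andrychowicz et al. Hindsight experience replay. NeurIPS, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- R. Bell, T. Cover. Competitive optimality of logarithmic investment. Math. Oper. Res., 1980.
- D. Brandfonbrener et al. When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS, 2022.
- M. Brun, X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. NeurIPS, 2024.
- T. Cover. An algorithm for maximizing expected log investment return. IEEE Trans. Inf. Theory, 1984.
- I. Csiszár, G. Tusnády. Information geometry and alternating minimization procedures. Statistics & Decisions, 1984.
- M. Dudík et al. Efficient optimal learning for contextual bandits. UAI, 2011.
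- B. Eysenbach, S. Udatha, S. Levine, R. Salakhutdinov. Imitating past successes can be very suboptimal. NeurIPS, 2022.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- D. Ghosh et al. Learning to reach goals without reinforcement learning, 2019. Revised as *Learning to reach goals via iterated supervised learning*, arXiv:1912.06088.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.
- L. Kaelbling. Learning to achieve goals. IJCAI, 1993.
- M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.
- K. Paster, S. McIlraith, J. Ba. You can't count on luck. NeurIPS, 2022.
- J. Peters, S. Schaal. Reinforcement learning by reward-weighted regression for operational space control. ICML, 2007.
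- P. Rauber et al. Hindsight policy gradients. ICLR, 2019.
- D. Russo. Success conditioning as policy improvement. arXiv:2601.18175, 2026.
- M. Štrupl et al. Upside-down reinforcement learning can diverge in stochastic environments with episodic resets. 2022a.
- M. Štrupl et al. Reward-weighted regression converges to a global optimum. AAAI, 2022b.
- M. Štrupl et al. On the convergence and stability of upside-down reinforcement learning, goal-conditioned supervised learning, and online decision transformers. arXiv:2502.05672, 2025.
- Y. Tang, A. Kucukelbir. Hindsight expectation maximization for goal-conditioned reinforcement learning. AISTATS, 2021.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.

## A DETAILS OF THE EXAMPLES

### A.1 PROOF OF PROPOSITION 5.1

Use a fixed initial state, an easy goal of probability $\alpha\in[0,1)$, and $H$ hard goals of probability $(1-\alpha)/H$ each. One action reaches the easy goal surely. For each hard goal $g$, an action $a_g$ reaches $g$ with probability $q\in(0,1)$ and $\bot$ otherwise. A lottery action reaches a uniformly random hard goal. For $H\ge1/q$, the optimal failure probability is $(1-\alpha)(1-q)$.

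An exact fit chooses actions for each goal in proportion to the data ending there. For $k\ge2$, the policy $\pi_k$ therefore solves the easy goal. For a hard goal $g$ it plays $a_g$ with a probability $x_k\in(0,1)$, which by symmetry does not depend on $g$, and otherwise plays the lottery. The weights of the data ending at $g$ under these two actions are
$$\frac{1-\alpha}{H}\,x_k\,q\qquad\text{and}\qquad\frac{1-\alpha}{H}\,(1-x_k)\Big(\frac1H+\lambda\,\frac{H-1}{H}\Big).$$
Each iteration thus multiplies $x_k/(1-x_k)$ by $q/(\lambda+(1-\lambda)/H)$. If this factor is below one, then $x_k\to0$ and the failure probability tends to $(1-\alpha)(1-1/H)$.

For $\lambda<1$, take $q=\lambda$ and let $H$ grow. For $\lambda=1$, take $\alpha=0$, $q$ close to one and $H$ large. ∎

### A.2 PROOF OF PROPOSITION 5.2

We use the standard bandit construction (Auer et al., 2002). Let $T=1$, with one goal, $C$ actions and an initial state uniform on $d$ values. In state $s$, a uniformly random hidden action $\theta_s$ reaches the goal with probability $\frac12+\Delta$, where $\Delta=8\varepsilon\le\frac14$. Every other action reaches it with probability $\frac12$, and failures end at $\bot$. Let $\Pi$ contain all maps from initial states to actions, and let $B$ use uniform actions. Then $\sigma_\pi\le CB$, and a draw from $B$ can be simulated by one episode.

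Fix $s$ and compare with the environment in which no action is favored at $s$. There the algorithm is independent of $\theta_s$. On average it plays $(s,\theta_s)$ in $n/(Cd)$ of its $n$ episodes, and its output chooses $\theta_s$ at $s$ with probability $1/C$. Each such play contributes $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the KL divergence between the two experiments.

By Pinsker's and Jensen's inequalities, in the true environment the output chooses $\theta_s$ with probability at most $1/C+\sqrt{2\Delta^2n/(Cd)}$. For $n\le Cd/(32\Delta^2)=Cd/(2048\varepsilon^2)$ this is at most $3/4$. The expected suboptimality is then at least $\Delta/4=2\varepsilon$. ∎

## B PROOF OF THEOREM 4.1

Write $\ell^*=\ell_{\pi^*}$, and let $|D|$ denote the total weight of a measure $D$. Sums against $D$ range over the trajectories in its support that have not been dropped.

**Lemma B.1.** *Let $\hat\pi$ be a $\delta$-accurate fit to $D$ in a class $\mathcal C$ closed under mixing. Then $\ell_{\hat\pi}>0$ on these trajectories, and for all $\pi^*\in\mathcal C$ and $\eta\in(0,1)$,*
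$$\sum_\tau D\,\frac{\ell^*}{\ell_{\hat\pi}+\eta\ell^*}\ \le\ |D|+\frac\delta\eta .$$

*Proof.* Some finite mixture in $\mathcal C$ gives positive likelihood to all of these trajectories. The supremum of the log-likelihood is therefore finite, which forces $\ell_{\hat\pi}>0$.

The function $f=(1-\eta)\ell_{\hat\pi}+\eta\ell^*$ is the likelihood of a member of $\mathcal C$. Using $\log x\ge1-1/x$,
$$\delta\ \ge\ \sum_\tau D\log\frac{f}{\ell_{\hat\pi}}\ \ge\ \sum_\tau D\Big(1-\frac{\ell_{\hat\pi}}f\Big)\ =\ \frac\eta{1-\eta}\sum_\tau D\Big(\frac{\ell^*}f-1\Big).$$
Rearrange, and use $f\le\ell_{\hat\pi}+\eta\ell^*$. ∎

**Part (b).** Let $\eta=\beta/C$ and $\nu=\min\{\sigma_{\pi^*},CB\}$, so that $|\nu|=J_C(\pi^*)\le1$. On the support of $\nu$ we have $\ell^*>0$, so no trajectory there is dropped. Define $u_\pi=\ell_\pi/\ell^*$ on this support. Equation (1) gives $\sigma_\pi=\sigma_{\pi^*}u_\pi\ge\nu u_\pi$, and the definition of $\nu$ gives $\beta B\ge\eta\nu$. Hence every policy $\pi$ satisfies
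$$D_\pi\ \ge\ \nu\,(u_\pi+\eta),\qquad\sum_\tau\nu\,u_\pi\ \le\ 1.\tag{5}$$

Write $u_k=u_{\pi_k}$ and $\Phi_k=\sum_\tau\nu\log(1+u_k/\eta)$. Lemma B.1, inequality (5) and the bound $x\ge1+\log x$ give
$$Z(\pi_k)+\frac\delta\eta\ \ge\ \sum_\tau\nu\,\frac{u_k+\eta}{u_{k+1}+\eta}\ \ge\ J_C(\pi^*)+\Phi_k-\Phi_{k+1}.$$

Clearly $\Phi_1\ge0$. To bound $\Phi_{K+1}$, complete $\nu$ to a probability measure by adding a point at which $u_{K+1}=0$. Jensen's inequality and (5) then give $\Phi_{K+1}\le\log(1+1/\eta)$. Since $Z$ is affine in the mixture weights, averaging over $k$ yields
$$J_C(\pi^*)\ \le\ Z(\bar\pi)+\frac\delta\eta+\frac{\log(1+1/\eta)}K.$$
Substituting (2) proves the claim.

**Part (a).** Now take $\nu=\sigma_{\pi^*}$, so that $D_{\pi_k}\ge\nu u_k$. On the support of $\nu$ we have $u_1>0$, and by induction Lemma B.1 gives $u_k>0$ for all $k$. Letting $\eta\to0$ in the lemma, with $\delta=0$, gives
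$$Z(\pi_k)\ \ge\ \sum_\tau\nu\,\frac{u_k}{u_{k+1}}\ \ge\ J(\pi^*)-\sum_\tau\nu\log\frac{u_{k+1}}{u_k}.$$
Summed over $k$, the last term telescopes to $\sum_\tau\nu\log(\ell_{\pi_{K+1}}/\ell_{\pi_1})$. This is at most $T\log|\mathcal A|$, because $\ell_{\pi_{K+1}}\le1$ and $\ell_{\pi_1}=|\mathcal A|^{-T}$. Divide by $K$ and substitute (2). ∎

### B.1 PROOF OF THEOREM 4.2

Define $\nu$ and $u_\pi$ as in part (b). All weights remain positive, so $\ell_{\pi_i}>0$ on the support of $\nu$. Conditional on the past, round $i$ keeps the trajectory $\tau$ with probability $D_{\pi_i}(\tau)/(1+\beta)$. If it updates on $\tau$, then
$$\frac{w_i(\pi^*)}{w_{i+1}(\pi^*)}-1\ =\ \eta\,\frac{\ell_{\pi_i}-\ell^*}{\ell_{\pi_i}+\eta\ell^*}\ \le\ \eta\Big(1-\frac{\ell^*}{\ell_{\pi_i}+\eta\ell^*}\Big).$$
If it does not update, the left side is zero.

By (5), we have $\sum_\tau D_{\pi_i}\,\ell^*/(\ell_{\pi_i}+\eta\ell^*)\ge|\nu|=J_C(\pi^*)$. Set
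$$\xi_i=\frac{\eta}{1+\beta}\big(J_C(\pi^*)-Z(\pi_i)\big),$$
which is determined before round $i$. Writing $\mathbb E_i$ for expectation conditional on the past,
$$\mathbb E_i\Big[\frac{w_i(\pi^*)}{w_{i+1}(\pi^*)}\Big]\ \le\ 1-\xi_i\ \le\ e^{-\xi_i}.$$

It follows that $e^{\xi_1+\dots+\xi_n}\,w_1(\pi^*)/w_{n+1}(\pi^*)$ has expectation at most one. Since $w_1(\pi^*)=1/|\Pi|$ and $w_{n+1}(\pi^*)\le1$,
$$\mathbb E\exp\Big(\frac{\eta n}{1+\beta}\big(J_C(\pi^*)-Z(\bar\pi)\big)\Big)\ \le\ |\Pi|.$$
Markov's inequality gives the high-probability bound, and Jensen's inequality gives the bound in expectation. In both cases we substitute (2), $\eta=\beta/C$ and $1+\beta\le2$. ∎

## C PROOF OF THEOREM 4.3

### C.1 EVERY ALGORITHM YIELDS A COVER

Let $n=n^*(\varepsilon)$, and fix an algorithm that attains it. Let $P_0$ agree with $P$, except that its final state is always $\bot$. Run the algorithm in $P_0$ for $n$ episodes, and then run its output for one more episode on a goal $g\sim p$.

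Let $\omega(y)$ be the probability that an episode chosen uniformly from these $n+1$ begins with $y$. For each length $t\in\{0,\dots,T\}$, the values $\omega(y_t)$ sum to one. Therefore
$$Q(y_t,s_t)=\frac{\omega(y_t)P(s_t\mid y_t)}{T+1}\quad(t<T),\qquad Q(y_T)=\frac{\omega(y_T)}{T+1}$$
defines a distribution on records. We show that it satisfies (4) at level $2\varepsilon$ with $N=2(T+1)(n+1)$.

Fix $\pi\in\Pi$. Call a history $y$ *neglected* if
$$P(y)F_\pi(y)>2(n+1)\,\omega(y).$$
The empty history is not neglected. Let $U$ be the set of neglected histories that have no neglected proper prefix, and put
$$R=\sum_{y\in U}P(y)F_\pi(y).$$
No member of $U$ extends another, so $R$ is the probability that the probe of $\pi$ reaches $U$.

We have $Q_\pi(y_T)=P(y_T)F_\pi(y_T)$ and $Q_\pi(y,s)\le P(y)F_\pi(y)P(s\mid y)$. Hence any record with $Q_\pi(o)>NQ(o)$ contains a neglected history, and such records have total $Q_\pi$-probability at most $R$. It remains to show that $R\le2\varepsilon$.

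Define an environment $P_1$ as follows. At a history that belongs to $U$ or extends a member of $U$, it emits a maximizer in (3): the maximizing state before time $T$, and the maximizing goal at time $T$. At all other histories it agrees with $P_0$.

For $y\in U$ we have $P_1(y)=P(y)$. Backward induction on (3) shows that the trajectories extending $y$ contribute exactly $P(y)F_\pi(y)$ to the sum (1). All other trajectories end at $\bot$. So $\pi$ succeeds with probability $R$ in $P_1$.

Couple the $(n+1)$-episode experiments in $P_0$ and $P_1$ so that they coincide until some episode reaches $U$. By a union bound in $P_0$, this happens with probability at most
$$(n+1)\sum_{y\in U}\omega(y)\ \le\ R/2 .$$
In $P_1$, the last episode can succeed only by reaching $U$. The algorithm's output therefore has expected success probability at most $R/2$. Its guarantee in $P_1$ gives $R/2\ge R-\varepsilon$, so $R\le2\varepsilon$. This proves part (a). ∎

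### C.2 THE EXPLORER FINDS A COVER

Let $Q$ satisfy (4) at level $2\varepsilon$ with the given $N$, and let $\pi^*$ maximize $J$ over $\Pi$. For a distribution $v$ on $\Pi$, define the uncovered mass
$$r_v(\pi)=\sum_o\big(Q_\pi(o)-MQ_v(o)\big)_+ .$$
This is convex in $v$. Moreover,
$$\mathbb E_i\,c_i(\pi)=\sum_o\min\{Q_\pi(o),MQ_{v_i}(o)\}=1-r_{v_i}(\pi).\tag{6}$$

We first show that every $v$ covers its own members on average. For each record $o$, Markov's inequality gives $v\{\pi:Q_\pi(o)>MQ_v(o)\}\le1/M$. Splitting the records according to whether $Q_\pi(o)>NQ(o)$, we obtain
$$\sum_\pi v(\pi)\,r_v(\pi)\ \le\ 2\varepsilon+\sum_oNQ(o)\;v\{\pi:Q_\pi(o)>MQ_v(o)\}\ \le\ 2\varepsilon+\frac NM\ =\ 3\varepsilon.\tag{7}$$

Exponential weights transfers this bound to $\pi^*$. Put $\kappa=\varepsilon/M$. By construction $\langle v_i,c_i\rangle\le1$ and $0\le c_i\le M$, so $\langle v_i,c_i^2\rangle\le M$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
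$$\log\langle v_i,e^{-\kappa c_i}\rangle\ \le\ -\kappa\langle v_i,c_i\rangle+\kappa^2M/2 .$$
Summed over $i$, the left side equals $\log\big(|\Pi|^{-1}\sum_\pi e^{-\kappa\sum_ic_i(\pi)}\big)$, which is at least $-\log|\Pi|-\kappa\sum_ic_i(\pi^*)$. By the choice of $m$,
$$\frac1m\sum_{i=1}^m\big(\langle v_i,c_i\rangle-c_i(\pi^*)\big)\ \le\ \frac{M\log|\Pi|}{\varepsilon m}+\frac\varepsilon2\ \le\ \varepsilon .$$
Taking expectations and using (6), (7) and convexity gives
$$\mathbb E\,r_{\bar v}(\pi^*)\ \le\ 4\varepsilon.\tag{8}$$

Finally, covering the probe of $\pi^*$ covers its successes. For every trajectory $\tau=(y_T,s_T)$, equations (1) and (3) and the definition of $B$ give
$$\sigma_{\pi^*}(\tau)\le Q_{\pi^*}(y_T)\,P(s_T\mid y_T),\qquad B(\tau)\ge Q_{\bar v}(y_T)\,P(s_T\mid y_T).$$
Therefore
$$J(\pi^*)-J_M(\pi^*)=\sum_\tau\big(\sigma_{\pi^*}(\tau)-MB(\tau)\big)_+\ \le\ r_{\bar v}(\pi^*).$$

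Apply Theorem 4.2 conditionally on the exploration phase, and then use (8):
$$(1-\lambda)(1-\mathbb E\,J(\bar\pi))\ \le\ 1-J(\pi^*)+4\varepsilon+\varepsilon+\frac{2M\log|\Pi|}{\varepsilon m}\ \le\ 1-J(\pi^*)+6\varepsilon .$$
Each of the two phases uses $m$ episodes, which proves part (b). When $\lambda\le\varepsilon$, rearranging gives $\mathbb E\,J(\bar\pi)\ge J(\pi^*)-7\varepsilon$. Combining this with part (a) completes the proof. ∎
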